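# A Short Proof of Alexander's Inequality and Growth Rates for Weighted Empirical Processes Indexed by Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of Alexander's (1987) inequality for weighted empirical processes indexed by suitably measurable Vapnik-Červonenkis classes of sets. It rests on one exponential moment, estimated by enlarging the sample and chaining once. Gaussian and Poisson tails come out together, and no concentration theorem for suprema is used. The same estimate leads to a short proof of his theorem on the almost sure growth of the standardized process: the upper bounds under his entropy condition, and the exact constants for full classes under his regularity conditions. Several of his hypotheses prove unnecessary.

## I. Introduction

Consider independent observations $X_1,X_2,\dots$ from a law $P$, with empirical measure $P_n$, and write

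$$\nu_n=n^{1/2}(P_n-P),\qquad Z_n=n(P_n-P),\qquad \sigma^2(C)=P(C)(1-P(C)),\qquad Lx=\log(x\vee e).$$

We are concerned with the size of $|\nu_n(C)|/q(\sigma^2(C))$, for a weight $q$, as $C$ ranges over a Vapnik-Červonenkis (VC) class.

For $q(t)=t^{1/2}$, Csáki (1977) found the almost sure growth rate over half-lines, and Shorack and Wellner (1982) and Stute (1982) studied intervals. Alexander (1987), cited below as [A], showed that the differences among these results are governed by a capacity function, which compares the union of the small sets of the class with a single one of them. His basic result is a probability inequality, Theorem 2.1 of [A]. Its principal application, Theorem 3.1 of [A], gives exact growth constants for the square root weight. We prove both. We do not revisit the examples, moduli and ratio theorems of [A].

Two approaches have been available. In [A] the inequality is deduced from the exponential bounds of Alexander (1984), by conditioning on the number of observations in the union of the class and distinguishing three cases. The growth theorem then takes three upper bound arguments and three lower bound propositions. Giné, Koltchinskii and Wellner (2003) and Giné and Koltchinskii (2006) instead bound the mean of a localized supremum by symmetrization and chaining, and then apply Talagrand's (1996) concentration inequality. Their method extends to classes of functions, but the 2006 paper notes that it does not recover the full strength of Theorem 3.1 of [A].

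Here the chaining is done on the exponential moment itself, so that no concentration step remains. Suppose a measurable class has dimension at most $d$, its sets have probability at most $v/n$, and their union has probability at most $gv/n$, with $g\ge1$. We show in Proposition 4.2 that for $x\ge1$,

$$\mathbb P^*\Big[\max_{m\le n}\sup_C|Z_m(C)|>x\Big]\le K_0(d)\,g^{2d}\exp\big(-\tfrac1{10}x\log(1+x/v)\big).\tag{1.1}$$

Bounds of this type also follow from the concentration approach; the point is the proof. Each observation is hidden among about $4(1+x/v)$ independent copies. Selecting it back at random has Poisson tails, and the variance is paid for by a linear term inside the supremum. Beyond the inequalities of Jensen, Hölder and Doob, we need only Sauer's lemma and Hoeffding's lemma. Alexander's inequality follows from (1.1) by slicing.

For the growth theorem we also use the inequalities of Bennett and Mallows, and we treat the three ranges of the cutoff together. The maximum over $m$ in (1.1) replaces the maximal lemma of [A]. A union bound on binomial lower tails replaces the stopping time argument for the lower bounds.

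The ingredients have precedents. Large auxiliary samples were used by Devroye (1982) and Massart (1986), and exchanges within rows by Catoni (2007). Linear or quadratic offsets appear in Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016). Panchenko (2002) chains relative deviations on a double sample and then applies concentration. Portier (2026) symmetrizes an exponential moment by Jensen's inequality, obtaining relative deviation bounds that involve the shatter coefficient of $2n$ points. Lemma 4.1 is Dudley's (1978), and Hölder's inequality is a familiar device in chaining. The slicing, the split into net points and remainders, and the passage to disjoint subsets in Sect. V come from [A], whose lower bounds follow Stute (1982).

## II. The Inequality

A class of sets has *dimension at most $d$* if it shatters no $d+1$ points, and is a *VC class* if this holds for some $d\ge1$. Sauer's (1972) lemma says that it then has at most $(m+1)^d$ traces on any $m$ points.

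The observations are coordinates on a product space. We call a class $\mathscr D$ *measurable* if every supremum $\sup_{C\in\mathscr D}\sum_{i\le N}c_i1_C(X_i)$, with real $c_i$, is measurable for the completion of $P^N$. This is our form of the standing measurability hypothesis of [A]. It holds for countable classes and for classes separable under pointwise convergence. Stars denote outer measure.

Fix $0<\gamma\le\alpha\le1$. Let $\zeta$ be positive and nondecreasing on $(0,\alpha]$, with $\zeta(t)/t$ nonincreasing. Let $\mathscr C(t)$, $\gamma\le t\le\alpha$, be an increasing family of measurable classes of dimension at most $d$, such that

$$P(C)\le\tfrac12\quad\text{and}\quad\sigma^2(C)\le\zeta(t)\qquad\text{for }C\in\mathscr C(t).$$

With $\tilde E_t$ the union of $\mathscr C(t)$, put

$$\tilde a(t)=P^*(\tilde E_t)\vee\zeta(t),\qquad \tilde g(t)=\tilde a(t)/\zeta(t).$$

The weight $q$ is continuous, nonnegative and nondecreasing on $[0,1]$, and both $q(t)/t$ and $z(t)=q(t)/\zeta(t)$ are nonincreasing. For $f=q$ or $\tilde a$, let $f^{-1}(y)=\sup\{t\le\frac14:f(t)\le y\}$, and let $z^{-1}(y)=\sup\{t\le\frac14:z(t)\ge y\}$. Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

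**Theorem 2.1.** *Let $n\ge1$, $b>0$ and $p,u\ge0$. Put $x(t)=bn^{1/2}q(t)$, $v(t)=n\zeta(t)$, and*

$$r=\big[(\tilde a^{-1}(p/n)\wedge z^{-1}(2n^{1/2}/b))\vee q^{-1}(u/b)\vee\gamma\big]\wedge\alpha,\qquad s=\inf\{t:x(t)\le2v(t)\}.$$

*There is a constant $K=K(d)$ with the following property. Suppose that*

$$x(t)^2/v(t)\ge K\,L\tilde g(t)\qquad\text{for }t\in[r,\alpha],\ t\ge s,\tag{2.1}$$

$$x(r)\ge K\qquad\text{if }r<s,\tag{2.2}$$

$$x(t)\,L(x(t)/v(t))\ge K\,L(n\tilde a(t))\qquad\text{for }t\in[r,\alpha],\ t<s.\tag{2.3}$$

*Then, with $\Lambda=\inf\{x(t)L(x(t)/v(t)):t\in[r,\alpha],\ t<s\}$,*

$$\begin{aligned}&\mathbb P^*\big[|\nu_n(C)|>bq(t)+u\ \text{ for some }t\in[\gamma,\alpha]\text{ and }C\in\mathscr C(t)\big]\\&\qquad\le p+2\int_{r/2}^{\alpha}t^{-1}\exp\Big(-\frac{b^2q^2(t)}{256\,\zeta(t)}\Big)dt+e^{-\Lambda/256}.\end{aligned}\tag{2.4}$$

The case $\gamma=0$ follows by letting $\gamma\downarrow0$.

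*Remark 2.2.* This contains both conclusions of Theorem 2.1 of [A]. Our (2.1)–(2.3) are conditions (2.2), (2.4) and (2.5) there, and the integral there has 36 and 512 in place of 2 and 256.

The remaining term in (2.6) of [A] is $68e^{-x(r)/256}$, and we always have $\Lambda\ge x(r)$. The refinement (2.9) of [A] assumes, among other things, that $q^\beta L(x/v)$ is nondecreasing for some $\beta<1$. Then $\Lambda\ge x(r)L(x(r)/v(r))$, so $e^{-\Lambda/256}$ is smaller than the last term of (2.9). Conditions (2.3) and (2.8) of [A], and the term of (2.9) involving $L\tilde g(r)$, are not needed. □

## III. The Square Root Weight

Let $\mathscr C$ be a VC class. Replace each member of probability greater than $\frac12$ by its complement, and let $\mathscr C_t$ consist of the resulting sets with $\sigma^2(C)\le t$. Let $E_t$ be their union. The classes

$$\mathscr C_{t,s}=\{C\setminus D:C,D\in\mathscr C_t,\ \sigma^2(C\setminus D)\le s\}$$

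are assumed measurable. The *capacity function* is $g(t)=(P^*(E_t)\vee t)/t$, for $0<t\le\frac14$. As in Remark 2.2 of [A], we take $g$ nonincreasing, replacing it if necessary by a nonincreasing majorant bounded by $1/t$.

Let $N(\epsilon,\mathscr D)$ be the least size of a subfamily of $\mathscr D$ that contains, for each $C\in\mathscr D$, a set $C_0$ with $P(C\triangle C_0)<\epsilon$. The entropy condition of [A] is that for some $\varrho,\eta\ge0$ and every $\delta>0$ there is $A_\delta<\infty$ with

$$N\big(u^2t,\ \mathscr C_t\setminus\mathscr C_{(1-u^2/4)t}\big)\le A_\delta u^{-\eta}g(t)^{\varrho+\delta}\qquad(0<t\le\tfrac14,\ 0<u<1).\tag{3.1}$$

The class $\mathscr C$ is *full* if for each small $\lambda>0$ there is $\varepsilon_\lambda>0$ such that, for all small $t$, one can find at least $\varepsilon_\lambda g(t)^{1-\lambda}$ sets $C_i\in\mathscr C$ with

$$\sigma^2(C_i)=t,\qquad P\Big(C_i\cap\bigcup_{j\ne i}C_j\Big)\le\lambda P(C_i).\tag{3.2}$$

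Given $\gamma_n\downarrow0$, put

$$w_n=Lg(\gamma_n)\vee LLn,\qquad \ell_n=L(w_n/n\gamma_n),$$

$$c_1=\limsup_n\frac{Lg(\gamma_n)}{w_n},\qquad c_2=\limsup_n\frac{LL\gamma_n^{-1}}{w_n},\qquad c_3=\limsup_n\frac{LLn}{w_n}.\tag{3.3}$$

Write $h(y)=(1+y)\log(1+y)-y$, with inverse $h^{-1}$ on $[0,\infty)$, and $R_1=(2(\varrho c_1+c_2+c_3))^{1/2}$. We define $b_n$ and $R_0$ in three cases.

(i) If $w_n/n=o(\gamma_n)$, then $b_n=w_n^{1/2}$ and $R_0=R_1$.

(ii) If $\gamma_n\sim\tau w_n/n$ with $\tau>0$, then $b_n=w_n^{1/2}$ and $R_0=R_1\vee\tau^{1/2}h^{-1}((\varrho c_1+c_3)/\tau)$.

(iii) If $\gamma_n=o(w_n/n)$ and $\ell_n=o(w_n)$, then $b_n=w_n/((n\gamma_n)^{1/2}\ell_n)$ and $R_0=\varrho c_1+c_3$.

The second term in (ii) is written $\tau^{1/2}(\beta_{\theta\tau}-1)$ in [A]. Set

$$T_n=\sup\{|\nu_n(C)|/(b_n\sigma(C)):C\in\mathscr C,\ \sigma^2(C)\ge\gamma_n\}.$$

We take $T_n$ to be measurable; this matters only for the zero-one law in (A).

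**Theorem 3.1.** *Assume (3.1) and one of* (i)–(iii), *and suppose $b_n/n$ is nonincreasing.*

(A) *Almost surely $\limsup_nT_n$ equals a constant, which is at most $R_0$.*

(B) *Suppose also that $\mathscr C$ is full, $\varrho\le1$, and the limits in (3.3) exist. In cases* (i) *and* (ii), *suppose that $Lg(t)/Lt^{-1}$ is nondecreasing. Then $\limsup_nT_n=R_0$ a.s.*

(C) *If the hypotheses of* (B) *hold and $c_3=0$, then $T_n\to R_0$ a.s.*

This is Theorem 3.1 of [A], except that part (C) there also requires spatial fullness, that is, disjoint sets in (3.2).

## IV. Proof of the Inequality

**Lemma 4.1** (Dudley). *Let $\mathscr F$ be a family of subsets of a $W$-point set, of dimension at most $d$. If $|C\triangle C'|>\Delta>0$ for all distinct $C,C'\in\mathscr F$, then $|\mathscr F|\le(4d(1+W/\Delta))^{2d}$.*

*Proof.* Let $N=|\mathscr F|\ge2$ and draw $m=\lceil2(W/\Delta)\log N\rceil$ points independently and uniformly. A given pair of sets has the same trace with probability at most $e^{-m\Delta/W}\le N^{-2}$. So some draw separates all pairs, and Sauer's lemma gives

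$$N^{1/d}\le m+1\le2+2(W/\Delta)\log N\le2+4d(W/\Delta)N^{1/(2d)}.$$

Divide by $N^{1/(2d)}$. □

**Proposition 4.2.** *Let $\mathscr D$ be a measurable class of dimension at most $d$, whose members lie in a measurable set $E$. Suppose that $nP(C)\le v$ for all $C\in\mathscr D$ and that $nP(E)\le gv$, where $v>0$ and $g\ge1$. Then (1.1) holds for $\mathscr D$ and all $x\ge1$, with $K_0$ depending only on $d$.*

*Proof.* Define

$$e^{2\theta}=1+x/v,\qquad H=2\theta x,\qquad \psi=\tfrac12(e^{2\theta}-1-2\theta),\qquad k=\lceil4e^{2\theta}\rceil.$$

Comparing power series gives $\psi\le\theta(e^{2\theta}-1)/2$ and $e^{2\theta}-1\le2\theta e^{2\theta}$. Hence

$$\psi v\le\theta x/2,\qquad \psi\le\theta^2k/4,\qquad \theta+\psi\le\theta k/4.\tag{4.1}$$

Extend the sample to an i.i.d. array $(X_{il})$, $i\le n$, $l\le k$, with $X_{i1}=X_i$. For $J\in\{1,\dots,k\}^n$ and a fixed choice of sign, put

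$$\bar N(C)=\frac1k\sum_{i,l}1_C(X_{il}),\qquad Y_J(C)=\sum_i1_C(X_{iJ_i})-\bar N(C),$$

$$\Phi_J=\sup_{C\in\mathscr D}\big(\pm\theta Y_J(C)-\psi\bar N(C)\big).$$

Each $\Phi_J$ is measurable, and its law does not depend on $J$. Write $Y,\Phi$ for the choice $J=(1,\dots,1)$.

*Step 1: chaining.* Fix the array, and let $\mathbb E_J$ denote the average over $J$. Let $W$ be the number of entries in $E$. Identify each $C$ with the set of positions $(i,l)$ for which $X_{il}\in C$. This gives a family $\mathscr F$ of subsets of a $W$-point set, of dimension at most $d$. The rows are sampled independently, so for real $\lambda$,

$$\mathbb E_Je^{\pm2\theta Y_J(C)}\le e^{2\psi\bar N(C)},\qquad \mathbb E_Je^{\lambda(Y_J(C)-Y_J(C'))}\le e^{\lambda^2|C\triangle C'|/2}.\tag{4.2}$$

The first bound follows from $1+y\le e^y$ in each row. The second is Hoeffding's (1963) lemma, that a centered variable $\xi$ with range of length at most 2 has $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$. It is applied to the at most $|C\triangle C'|$ rows in which $C$ and $C'$ differ.

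For $j\ge0$, let $\mathscr F_j\subset\mathscr F$ be maximal with mutual distances $|C\triangle C'|>4^{-j}\theta^{-2}$. By Lemma 4.1,

$$|\mathscr F_j|\le(4^jB)^{2d},\qquad B=4d(1+\theta^2W).$$

Let $\pi_jC$ be a member of $\mathscr F_j$ within $4^{-j}\theta^{-2}$ of $C$, and choose $j_0$ with $\mathscr F_{j_0}=\mathscr F$. Applying $\pi_{j_0-1},\dots,\pi_0$ in turn takes any $C$ to a set $C_0\in\mathscr F_0$ with $|C\triangle C_0|\le\frac43\theta^{-2}$. By (4.1), $\psi|\bar N(C)-\bar N(C_0)|\le1$. Therefore

$$\Phi_J\le1+\sum_{j=0}^{j_0}2^{-j-1}U_j,$$

where

$$U_0=\max_{C\in\mathscr F_0}\big(\pm2\theta Y_J(C)-2\psi\bar N(C)\big),\qquad U_j=\max_{C\in\mathscr F_j}\pm2^{j+1}\theta\big(Y_J(C)-Y_J(\pi_{j-1}C)\big)\quad(j\ge1).$$

Bounding a maximum of exponentials by their sum, we get $\mathbb E_Je^{U_j}\le e^8|\mathscr F_j|$ from (4.2). Since $\sum_{j\ge0}2^{-j-1}=\sum_{j\ge0}j2^{-j-1}=1$, Hölder's inequality yields

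$$\mathbb E_Je^{\Phi_J}\le e\prod_{j\ge0}\big(e^8(4^jB)^{2d}\big)^{2^{-j-1}}=e^9(4B)^{2d}.\tag{4.3}$$

*Step 2: averaging over the array.* The variable $W$ is binomial with mean at most $kgv\le5g(v+x)$. Expand $W^{2d}$ as a sum over $2d$-tuples of positions and sum over one index at a time. Each index is either new or repeats an earlier one, so $\|W\|_{2d}\le\mathbb EW+2d$. Since $2\theta\le x/v$ and $x\ge1$, we have $\theta^2v\le H/4$ and $\theta^2\le\theta^2x\le H^2/4$. Thus

$$\|1+\theta^2W\|_{2d}\le2dg(1+H)^2,$$

and (4.3) gives

$$\mathbb Ee^\Phi=\mathbb E\,\mathbb E_Je^{\Phi_J}\le K_1(d)\,g^{2d}(1+H)^{4d}.\tag{4.4}$$

*Step 3: returning to the sample.* Let $M_m=\mathbb E[e^\Phi\mid X_1,\dots,X_m]$, $m\le n$, be the martingale obtained by integrating out the other entries. Given $X_1,\dots,X_m$, the mean of $\bar N(C)$ is $nP(C)+Z_m(C)/k$, and that of $Y(C)$ is $(1-1/k)Z_m(C)$. By Jensen's inequality, simultaneously for all $C\in\mathscr D$,

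$$\log M_m\ge\Big(\theta-\frac{\theta\pm\psi}k\Big)(\pm Z_m(C))-\psi v.$$

If $\pm Z_m(C)>x$, then by (4.1) the right side is at least $\frac34\theta x-\frac12\theta x=H/8$. By Doob's inequality, this happens for some $m$ and $C$ with outer probability at most $e^{-H/8}\mathbb Ee^\Phi$. Now use (4.4), add the two signs, and note that $(1+H)^{4d}e^{-H/40}$ is bounded. □

*Proof of Theorem 2.1.* The function $z$ is continuous and nonincreasing, so $x(t)\le2v(t)$ exactly when $t\ge s$. Put $G=x^2/v$ for $t\ge s$ and $G=xL(x/v)$ for $t<s$. On $[r,\alpha]$ we have

$$x\ge K/2,\qquad G\ge\tfrac12K\,L\tilde g.\tag{4.5}$$

For $t\ge s$ this follows from (2.1) and $2x\ge x^2/v$. For $t<s$ we have $x\ge K\ge1$ by (2.2). Hence $\tilde g\le n\tilde a\cdot x/v$, and (2.3) gives $L\tilde g\le L(n\tilde a)+L(x/v)\le2G/K$.

Apply Proposition 4.2 to $\mathscr C(t)$, with $x(t)/2$, $2v(t)$ and $\tilde g(t)$. Observe that $\log(1+y/4)$ is at least $y/5$ for $y\le2$, and at least $(Ly)/5$ for $y\ge2$. By (4.5), if $K\ge512$ is large enough in terms of $d$, then

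$$\mathbb P^*\Big[\sup_{\mathscr C(t)}|Z_n|>x(t)/2\Big]\le K_0\tilde g(t)^{2d}e^{-G(t)/100}\le e^{-G(t)/128}\qquad(r\le t\le\alpha).\tag{4.6}$$

Let $t_0=\alpha$. As long as $x(t_j)>2x(r)$, choose $t_{j+1}\in(r,t_j)$ with $x(t_{j+1})=x(t_j)/2$. Let $t_N$ be the last point chosen. Every $t\in[r,\alpha]$ satisfies $t\le t_j$ and $x(t)\ge x(t_j)/2$ for some $j$. So by (4.6),

$$\mathbb P^*\big[|Z_n(C)|>x(t)\text{ for some }t\in[r,\alpha],\ C\in\mathscr C(t)\big]\le\sum_{j=0}^Ne^{-G(t_j)/128}.\tag{4.7}$$

Since $q(t)/t$ is nonincreasing, $t_{j+1}\le t_j/2$, and the intervals $(t_j/2,t_j]$ are disjoint. If $t_j\ge s$, then $x^2/v\le2G(t_j)$ on the $j$th interval, because $\zeta(t)/t$ is nonincreasing. These terms therefore total at most $1/\log2$ times the integral in (2.4). If $t_j<s$, then $G(t_j)\ge\Lambda$ and $G(t_j)\ge x(t_j)\ge256\cdot2^{N-j}$. These terms total at most $e^{-\Lambda/256}\sum_{i\ge0}e^{-2^i}\le e^{-\Lambda/256}$.

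It remains to consider $\gamma\le t<r$. If $r\le q^{-1}(u/b)$, then $bq(t)+u\ge bq(r)$ and $\mathscr C(t)\subset\mathscr C(r)$, so (4.7) already covers these $t$. Otherwise $n\tilde a(t)\le p$ and $x(t)\ge2v(t)$ for all such $t$. Outside an event of probability at most $p$, no observation then falls in $\bigcup_{t<r}\tilde E_t$. In that case $|Z_n(C)|=nP(C)\le2v(t)\le x(t)$ for every $C\in\mathscr C(t)$. □

## V. Proof of the Growth Rates

Throughout this section $n$ is large. Put $x_n(t)=b_n(nt)^{1/2}$, so that $T_n$ is the supremum of $|Z_n(C)|/x_n(\sigma^2(C))$ over $C\in\mathscr C_{1/4}$ with $\sigma^2(C)\ge\gamma_n$. Since $b_n/n$ is nonincreasing,

$$x_n(t)\le(n/m)^{3/2}x_m(t)\qquad(m\le n).\tag{5.1}$$

In all three cases, for some $c>0$,

$$\ell_n=o(w_n),\qquad b_n^2\ge w_n,\qquad x_n(\gamma_n)\ge cw_n/\ell_n\to\infty.\tag{5.2}$$

In case (iii), moreover, $b_n^2/w_n=e^{\ell_n}/\ell_n^2\to\infty$. Both $L\gamma_n^{-1}$ and $w_n$ are at most $Ln+\ell_n$. Hence both are $O(Ln)$, and $c_1,c_2,c_3\le1$.

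For $R>0$, the Bennett exponent of a deviation $Rx_n(t)$ is

$$H_n(t)=nt\,h\big(Rb_n/(nt)^{1/2}\big).$$

Since $h(y)/y^2$ decreases from $\frac12$, the function $H_n$ increases and is at most $R^2b_n^2/2$. Using also $h(y)\sim y\log y$ as $y\to\infty$, we find

$$\frac{H_n(\gamma_n)}{w_n}\to I(R)=\begin{cases}R^2/2&\text{in case (i)},\\ \tau h(R\tau^{-1/2})&\text{in case (ii)},\\ R&\text{in case (iii)}.\end{cases}\tag{5.3}$$

Thus $R_0$ is the least $R\ge0$ for which $I(R)\ge\varrho c_1+c_3$ and, in cases (i) and (ii), $R^2/2\ge\varrho c_1+c_2+c_3$.

*Proof of Theorem 3.1* (A). Changing finitely many observations changes $Z_n$ by a bounded amount, while $x_n(\gamma_n)\to\infty$. So $\limsup T_n$ is a.s. constant by the zero-one law.

Fix $R>R_0$ and $\delta>0$. For given $n$, put

$$u=\exp\big(-(\ell_nw_n)^{1/2}\big),\qquad t_j=\tfrac14(1-u^2/4)^j,\qquad \mathscr E_j=\mathscr C_{t_j}\setminus\mathscr C_{t_{j+1}},$$

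keeping only those $j\ge0$ with $t_j\ge\gamma_n$. Note that $u^{-1}=e^{o(w_n)}$. The number of slices $\mathscr E_j$ is at most $1+4u^{-2}L\gamma_n^{-1}\le e^{(c_2+o(1))w_n}$. The number with $nt_j\le w_n^2$ is at most $1+4u^{-2}(\ell_n+Lw_n)=e^{o(w_n)}$.

By (3.1), each slice has a $u^2t_j$-net of size at most $e^{(\varrho c_1+o(1))w_n}$, uniformly in $j$. If $C_0$ is the net point for $C\in\mathscr E_j$, then

$$Z_m(C)=Z_m(C_0)+Z_m(C\setminus C_0)-Z_m(C_0\setminus C),\tag{5.4}$$

and both differences belong to $\mathscr C_{t_j,u^2t_j}$.

*Net points.* Bennett's (1962) inequality, with Doob's inequality in place of Markov's, states that

$$\mathbb P\Big[\max_{m\le n}|Z_m(C_0)|>x\Big]\le2e^{-vh(x/v)}\qquad\text{if }n\sigma^2(C_0)\le v.$$

For $x=Rx_n(t_j)$ and $v=nt_j$, the exponent is $H_n(t_j)\ge(I(R)+o(1))w_n$. If $nt_j>w_n^2$, it is also at least $w_n^2h(Rb_n/w_n)$. The last quantity is asymptotic to $R^2w_n/2$ in cases (i) and (ii), and is of larger order than $w_n$ in case (iii). Since $R>R_0$, the sum of these probabilities over all net points is at most $e^{-(c_3+\epsilon)w_n}$ for some $\epsilon>0$.

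*Remainders.* By Sauer's lemma, the classes $\mathscr C_{t,s}$ have uniformly bounded dimension. Apply Proposition 4.2 to $\mathscr C_{t_j,u^2t_j}$, with $x=\delta x_n(t_j)$, $v=2u^2nt_j$, and $u^{-2}g(\gamma_n)$ in the role of $g$. By (5.2), $x\ge\delta cw_n/\ell_n$ and $x/v\ge\delta^2w_n/(2u^2x)$. Since $x\log(1+a/x)$ increases with $x$ for $a>0$,

$$x\log(1+x/v)\ge\frac{\delta cw_n}{\ell_n}\log\Big(1+\frac{\delta\ell_n}{2cu^2}\Big)\ge\delta c\,w_n(w_n/\ell_n)^{1/2}.$$

This is of larger order than $w_n$. The prefactor in (1.1) and the number of slices are both $e^{O(w_n)}$. So these probabilities also total at most $e^{-(c_3+\epsilon)w_n}$.

We have $(c_3+\epsilon)w_n\ge(1+\epsilon/2)LLn$. By (5.4) and (5.1), outside an event of probability at most $2(Ln)^{-1-\epsilon/2}$,

$$T_m\le(R+2\delta)(n/m)^{3/2}(1-u^2/4)^{-1/2}\qquad\text{for all }m\le n.$$

The Borel-Cantelli lemma along $n=\lceil(1+\delta)^k\rceil$ gives $\limsup T_n\le(R+2\delta)(1+\delta)^{3/2}$ a.s. Let $\delta\downarrow0$ and $R\downarrow R_0$. □

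The lower bounds use a standard change of measure, which we include for completeness.

**Lemma 5.1.** *Let $\xi$ be binomial with $N$ trials and mean $\mu>0$, and let $x>0$. If $x^2/(\mu+x)\to\infty$ and $(\mu+x)/N\to0$, then*

$$\mathbb P[\xi\ge\mu+x]\ge\exp\big(-(1+o(1))\mu h(x/\mu)\big).$$

*Proof.* Fix $\epsilon>0$, and let $Q$ be the binomial law with $N$ trials and mean $\mu+y$, where $y=(1+\epsilon)x$. The event $A=[\xi\ge\mu+x]$ has $Q(A)\to1$ by Čebyšev's inequality. The relative entropy of $Q$ with respect to the law of $\xi$ is

$$D=\mu h(y/\mu)+(N-\mu)h\big(-y/(N-\mu)\big).$$

The first term is at least $y^2/(2(\mu+y))$, which tends to infinity. The second is at most $y^2/(N-\mu)$, which is of smaller order. Jensen's inequality on $A$ and its complement gives $Q(A)\log(1/\mathbb P(A))\le D+\log2$. Finally $h(y/\mu)\le(1+\epsilon)^2h(x/\mu)$, and $\epsilon$ is arbitrary. □

*Proof of Theorem 3.1* (B) *and* (C). By (A), only lower bounds are needed. Fix $0<R<R_0$. Since $\varrho\le1$, one of the following holds.

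(a) $I(R)<c_1+c_3$. Then put $\kappa=c_1$ and $I=I(R)$.

(b) We are in case (i) or (ii), and $R^2/2<c_1+c_2+c_3$. Then put $\kappa=c_1+c_2$ and $I=R^2/2$.

Fix $0<\delta<R\wedge1$, and take $0<\lambda\le\delta^2/140$ small enough for (3.2) to apply and for

$$\kappa-2\lambda-I/(1-6\lambda)>-c_3.\tag{5.5}$$

Let $\Gamma_n=\{\gamma_n\}$ under (a). Under (b), let $\Gamma_n$ consist of the numbers $\gamma_n\lambda^{-j}$, $j\ge0$, that do not exceed $\gamma_n^{1-\lambda}$; then $|\Gamma_n|=e^{(c_2+o(1))w_n}$. For $t\in\Gamma_n$ we have

$$H_n(t)\le(I+o(1))w_n,\qquad Lg(t)\ge(1-\lambda)Lg(\gamma_n).\tag{5.6}$$

Under (b), the second inequality comes from the monotonicity of $Lg(t)/Lt^{-1}$.

*Step 1: disjoint cores.* Let $p(t)\le\frac12$ solve $p(1-p)=t$. In (3.2), call the part of $C_i$ lying in no other $C_j$ its *private part*. We may assume that all the $C_i$ belong to $\mathscr C_t$ and have probability $p(t)$. Indeed, if one has probability $1-p(t)$, its complement has room for at most one other private part. We then use that complement alone and halve $\varepsilon_\lambda$.

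By (5.6), at each level $t\in\Gamma_n$ we can thus choose $M=\lceil\varepsilon g(\gamma_n)^{1-2\lambda}\rceil$ such sets, where $\varepsilon\in(0,1)$ does not depend on $n$. Since $p(\lambda t)\le\lambda p(t)$, the union $U$ of the sets chosen at levels below $t$ has probability at most $2\lambda Mp(t)$. The $M$ private parts at level $t$ are disjoint, so at least half of them meet $U$ in probability at most $4\lambda p(t)$. Keep the corresponding sets $C$, and let $D_C$ be the private part of $C$ with $U$ removed.

We obtain a family $\mathscr G_n$ whose cores $D_C\subset C$ are pairwise disjoint, with

$$P(C\setminus D_C)\le5\lambda P(C),\qquad e^{(\kappa-2\lambda+o(1))w_n}\le|\mathscr G_n|\le e^{3w_n}.\tag{5.7}$$

*Step 2: some core receives many points.* For $C\in\mathscr G_n$ at level $t$, put

$$S_C=\sum_{\lambda n<i\le n}\big(1_{D_C}(X_i)-P(D_C)\big).$$

The uncentered sum is binomial with mean $\mu\in[(1-6\lambda)nt,\,2nt]$. Lemma 5.1 applies with $x=Rx_n(t)$, uniformly in $C$, by (5.2), $t\le\gamma_n^{1-\lambda}$ and $w_n=O(Ln)$. Since $\mu h(x/\mu)$ decreases in $\mu$ and $h(y)/y^2$ decreases in $y$, we have $\mu h(x/\mu)\le H_n(t)/(1-6\lambda)$. So by (5.5)–(5.7), for some $\epsilon>0$,

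$$\Sigma_n:=\sum_{C\in\mathscr G_n}\mathbb P\big[S_C\ge Rx_n(\sigma^2(C))\big]\ge e^{(\epsilon-c_3)w_n}.$$

As $LLn/w_n\to c_3$, it follows that $\Sigma_n\ge1/Ln$, and that $\Sigma_n\ge Ln$ if $c_3=0$.

Let $A_n$ be the union of the events in this sum. Mallows (1968) showed that multinomial counts satisfy $\mathbb P[N_i\le a_i\text{ for all }i]\le\prod_i\mathbb P[N_i\le a_i]$. The cores are disjoint, so

$$\mathbb P(A_n^c)\le e^{-\Sigma_n}.\tag{5.8}$$

*Step 3: the remaining points do not cancel the excess.* For $n\le m\le(1+\lambda)n$, the difference $Z_m(C)-S_C$ is a centered sum of independent indicators. They are those of $X_i\in C$ for $i\le\lambda n$ or $n<i\le m$, and of $X_i\in C\setminus D_C$ for $\lambda n<i\le n$. Their total mean is at most $7\lambda nP(C)\le14\lambda nt$.

An indicator $\xi$ satisfies $\mathbb Ee^{-y(\xi-\mathbb E\xi)}\le e^{y^2\mathbb E\xi/2}$ for $y\ge0$. Hence Doob's inequality gives

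$$\mathbb P\Big[\min_{n\le m\le(1+\lambda)n}(Z_m(C)-S_C)<-\delta x_n(t)\Big]\le\exp\Big(-\frac{\delta^2b_n^2}{28\lambda}\Big)\le e^{-5w_n}.$$

By (5.7), the union $B_n$ of these events over $\mathscr G_n$ has probability at most $e^{-2w_n}\le(Ln)^{-2}$. This is summable along any geometric sequence. On $A_n\setminus B_n$, (5.1) gives

$$T_m\ge(R-\delta)(1+\lambda)^{-3/2}\qquad\text{for all }n\le m\le(1+\lambda)n.\tag{5.9}$$

For (B), take $n=V^k$ with an integer $V\ge1/\lambda$. The events $A_n$ are then independent, and $\mathbb P(A_n)\ge1/(2Ln)$ by (5.8). By the Borel-Cantelli lemmas, (5.9) a.s. holds for infinitely many $k$.

For (C), take $n=\lceil(1+\lambda/2)^k\rceil$. Now $\mathbb P(A_n^c)\le1/n$, so (5.9) a.s. holds for all large $k$. The intervals $[n,(1+\lambda)n]$ cover all large integers, so (5.9) bounds $\liminf T_m$ from below.

In both parts, let $\delta\downarrow0$ and $R\uparrow R_0$. □
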